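# Certifying Uniform Recovery of Sparse Signals from Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With high probability, one Gaussian $m\times n$ matrix allows the recovery of all $k$-sparse unit vectors from nonlinear observations. We ask how much of this guarantee can be checked for the matrix that was actually drawn. Let $N=\min\{k^2,n\}$ and $m=N^{\alpha+o(1)}$ with $\alpha\notin\mathbb Z$, and put $q=\lceil\alpha\rceil$. For 1-bit measurements, the certifiable diameter of the measurement cells is exactly $\pi/q$: every larger bound can be certified in polynomial time, and no smaller bound has a polynomial certificate of degree $n^c$, for some $c>0$. For odd piecewise Lipschitz links and $\alpha>1$, we identify the certifiable error term in the restricted approximate invertibility condition (RAIC) as the value of a planar moment problem. This value is $\Theta(q^{-1/2})$ if the link has a jump and $o(q^{-1/2})$ otherwise. These results are unconditional. If sparse noisy parities are hard, then for every nonlinear link in this class, no polynomial-time algorithm certifies a vanishing error term from polynomially many measurements.

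## 1 Introduction

Let $\Sigma_k^n$ be the set of $k$-sparse vectors in $\mathbb R^n$, and let $\Sigma_k^{n,*}$ be its unit vectors. A signal $x\in\Sigma_k^{n,*}$ is observed through
$$y_i=f(a_i^Tx),\qquad i=1,\dots,m,$$
where $A=[a_1,\dots,a_m]^T$ is a standard Gaussian matrix and $f$ is a link such as the sign or the modulo function.

Plan and Vershynin (2016) recover a fixed $x$ with error $O(\sqrt{k\log(en/k)/m})$. Improving on Genzel and Stollenwerk (2023), Abdalla, Balan and Chen (2026) showed that this rate holds for all signals at once, up to log factors, even when $f$ has jumps. They deduce this from the uniform RAIC, a nonlinear analog of the restricted isometry property (RIP).

The uniform RAIC is a property of $A$ and $f$ alone. Someone who is about to build $A$ into a device may therefore want to test it first. For the RIP, such a test is efficient once $m\gg k^2\log n$, at any fixed accuracy (Wang et al., 2016). *What uniform accuracy can be certified efficiently when the observations are nonlinear?*

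We answer this question for the low-degree certificates of Kothari et al. (2023), with matching upper and lower bounds. For the sign link the answer is as follows.

| Quantity | True value | Certifiable value |
|---|---|---|
| Largest angle between signals with equal observations | $\tilde O(k/m)$ (Jacques et al., 2013) | $\pi/q$ |
| Error term in the uniform RAIC | $O(\sqrt{k\log(en/k)/m})$ (Abdalla et al., 2026) | $\sim\sqrt{\pi/(2q)}$ as $q\to\infty$ |

Certification thus replaces the oversampling ratio $m/k$ by $\log m/\log N$. An angular accuracy $\delta<\pi$ *holds* with $\tilde O(k/\delta)$ measurements. When $\pi/\delta\notin\mathbb Z$, it becomes *certifiable* at $m=N^{\lfloor\pi/\delta\rfloor+o(1)}$. Every step of this staircase occurs in the compressive regime $m<n$, provided $k$ is a small enough power of $n$.

Section 2 gives the definitions, and Section 3 reduces certification to moments of planar projections. Section 4 contains the main results, and Section 5 reviews earlier work. Section 6 treats general algorithms and certificates that may use $y$. The longer proofs are in Appendices A–D.

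## 2 RAIC and Certificates

Throughout, $g\sim N(0,1)$, $\gamma$ is the standard Gaussian law of $(s,t)\in\mathbb R^2$, and $\operatorname{sign}(0)=1$. Put
$$\mu=\mathbb E[gf(g)],\qquad \tilde f=\mathrm{Id}-f/\mu,\qquad \|z\|_{(2k)}=\sup_{v\in\Sigma_{2k}^{n,*}}v^Tz.$$
The uniform RAIC with constants $(\mu_1,\mu_2)$, as in Equation (16) of Abdalla et al. (2026), is
$$\Big\|u-x-\tfrac1mA^T\big(Au-f(Ax)/\mu\big)\Big\|_{(2k)}\le\mu_1\|u-x\|_2+\mu_2,\quad\forall u\in\Sigma_k^n,\ x\in\Sigma_k^{n,*}.\tag{1}$$
Define
$$M_f(A)=\sup_{x\in\Sigma_k^{n,*}}\big\|\tfrac1mA^T\tilde f(Ax)\big\|_{(2k)},\qquad \mathrm{Rip}(A)=\sup_{w\in\Sigma_{4k}^{n,*}}\big|\tfrac1m\|Aw\|_2^2-1\big|.$$
By the triangle inequality, (1) holds with $(\mu_1,\mu_2)=(\mathrm{Rip}(A),M_f(A))$. Conversely, taking $u=x$ shows that (1) forces $\mu_2\ge M_f(A)$.

Iterative hard thresholding (IHT) starts from $x_0=0$ and runs
$$x_{\ell+1}=P_{\Sigma_k^n}\big(x_\ell-\tfrac1mA^T(Ax_\ell-y/\mu)\big).$$
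Its uniform error is $\mathrm{Err}_f(A)=\sup_{x\in\Sigma_k^{n,*}}\limsup_\ell\|x_\ell-x\|_2$.

**Definition 2.1** (Kothari et al., 2023, Definition 2.11). A *certificate of degree $D$* for a property of $m\times n$ matrices is a sequence of polynomials $p=p_n$ in the entries, of degree at most $D=D_n$, such that:

- $p(A)\ge1$ for **every** real matrix $A$ that fails the property;
- $\mathbb E\,p(A)^2\to0$ for Gaussian $A$.

The test $p(A)<1$ then never accepts a bad matrix, and it accepts a Gaussian matrix with probability tending to one.

**Definition 2.2.** A property is *easy* if it has a certificate of constant degree that is computable in $n^{O(1)}$ arithmetic operations. It is *hard* if, for some $c>0$, it has no certificate of degree $n^c$. A quantity $Z(A)$ has *certifiable value* $v$ if the property $Z(A)\le\delta$ is easy for each fixed $\delta>v$ and hard for each fixed $\delta<v$.

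**Assumption 2.1.** We have $k\le n$ and $\liminf\log k/\log n>0$. With $N=\min\{k^2,n\}$, the ratio $\log m/\log N$ tends to some $\alpha\in(0,\infty)\setminus\mathbb Z$. We put $q=\lceil\alpha\rceil$.

Under this assumption there is a fixed $\varepsilon>0$ such that, for large $n$,
$$N^{q-1}n^{\varepsilon}\le m\le N^qn^{-\varepsilon}.\tag{2}$$

## 3 Reduction to Planar Moments

Call a law on $\mathbb R^2$ *$\eta$-matching* if its moments of even total degree less than $2q$ are within $\eta$ of those of $\gamma$. Say that $A$ satisfies $\mathrm{Mom}(\eta)$ if the empirical law of $\{(a_i^Tu,a_i^Tv)\}_{i\le m}$ is $\eta$-matching for all orthonormal $u,v$ whose joint support has size at most $4k$.

**Theorem 3.1** (Low moments are certifiable). *Under Assumption 2.1, $\mathrm{Mom}(\eta)$ is easy for every fixed $\eta>0$.*

Let $\mathcal M_q$ be the set of probability laws $\nu=\psi\gamma$, with $\psi$ bounded, that agree with $\gamma$ on all polynomials of degree less than $2q$. Suppose $U\in\mathbb R^{n\times2}$ has orthonormal columns and at most $k$ nonzero rows. We write $\mathbb P_U$ for the law of a matrix whose rows are independent, with density $\psi(U^Ta)$ relative to $N(0,I_n)$.

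**Theorem 3.2** (Matching laws can be hidden). *Under Assumption 2.1, fix $\nu\in\mathcal M_q$ and $c>0$. Suppose that, for large $n$ and every such $U$, a property fails with $\mathbb P_U$-probability at least $1-e^{-cm}$. Then the property is hard.*

A certifiable value can therefore be found in two steps:

1. Bound the quantity deterministically under $\mathrm{Mom}(\eta)$.
2. Find $\nu\in\mathcal M_q$ for which this bound is nearly attained.

## 4 Certifiable Recovery in the Single-Index Model

### 4.1 1-Bit Measurements

Define the cell diameter
$$\Delta(A)=\sup\{\arccos(x^Tx'):x,x'\in\Sigma_k^{n,*},\ \operatorname{sign}(Ax)=\operatorname{sign}(Ax')\}.$$
Every decoder has uniform angular error at least $\Delta(A)/2$. A decoder that returns a consistent element of $\Sigma_k^{n,*}$ has error at most $\Delta(A)$.

**Theorem 4.1** (Certifiable cell diameter). *Under Assumption 2.1, the certifiable value of $\Delta(A)$ is $\pi/q$.*

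*Proof.* Two unit vectors at angle $\vartheta$ can be written as
$$x,x'=\cos(\vartheta/2)\,u\pm\sin(\vartheta/2)\,v\tag{3}$$
with $u,v$ orthonormal. If $x,x'$ are $k$-sparse, then $u,v$ can be chosen with joint support of size at most $4k$. Writing $(s,t)=(a^Tu,a^Tv)=R(\sin\phi,\cos\phi)$, we have
$$(a^Tx)(a^Tx')=\tfrac12R^2(\cos\vartheta-\cos2\phi).\tag{4}$$

**Step 1: Upper bound.** The case $q=1$ is trivial, so let $q\ge2$ and $\pi/q<\delta<\pi$. Put $c_j=\sin(\pi j/q)$ and $z=t+\mathrm is=Re^{\mathrm i\phi}$. Consider
$$W(s,t)=\Big|\sum_{j=1}^{q-1}c_jz^{j-1}\bar z^{\,q-1-j}\Big|^2\,R^2(\cos2\phi-\cos\delta).$$
This is a real homogeneous polynomial of degree $2q-2$, depending only on $q$ and $\delta$. Since $c_0=c_q=0$ and $c_{j-1}+c_{j+1}=2\cos(\pi/q)c_j$, averaging over $\phi$ gives
$$\int W\,d\gamma=\mathbb ER^{2q-2}\Big(\sum_jc_jc_{j+1}-\cos\delta\sum_jc_j^2\Big)=\Big(\cos\frac\pi q-\cos\delta\Big)\mathbb ER^{2q-2}\sum_jc_j^2>0.$$
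For small $\eta$, the polynomial $W$ therefore has positive mean under every $\eta$-matching law.

If $\Delta(A)>\delta$, take $x,x'$ with equal observations and angle $\vartheta>\delta$. Then (4) is nonnegative at every row, so $W\le0$ at every row. Hence $\mathrm{Mom}(\eta)$ fails, and the certificate of Theorem 3.1 also certifies $\Delta(A)\le\delta$.

**Step 2: Lower bound.** Let $0\le\delta<\vartheta<\pi/q$, and choose $\tau>0$ with $\vartheta<\pi/q-2\tau$. Let $\nu$ be $\gamma$ conditioned on $\phi$ lying within $\tau$ of an odd multiple of $\pi/(2q)$.

Under $\nu$, the radius keeps its law and is independent of the angle. The angular law is invariant under rotation by $\pi/q$, so its Fourier coefficients of orders $1,\dots,2q-1$ vanish. Thus $\nu\in\mathcal M_q$.

Let $u,v$ be the columns of $U$, and define $x,x'\in\Sigma_k^{n,*}$ by (3). Under $\mathbb P_U$, every row almost surely satisfies $R>0$ and $\cos2\phi\le\cos(\pi/q-2\tau)<\cos\vartheta$. By (4), $x$ and $x'$ have equal observations, so $\Delta(A)\ge\vartheta>\delta$. Theorem 3.2 applies. □

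### 4.2 The Uniform RAIC

We use the deterministic odd links from the class of Abdalla et al. (2026). They include the sign function, symmetric quantizers and the modulo function.

**Assumption 4.1.** The discontinuities of $f$ form a uniformly separated set $\mathcal D$, and $f$ is Lipschitz between them with a common constant. The jumps $J_\xi=f(\xi+)-f(\xi-)$ are bounded, and $f(\xi)\in\{f(\xi-),f(\xi+)\}$. Moreover, $f$ is odd almost everywhere and $\mu>0$.

In particular, $|\tilde f(s)|\le C(1+|s|)$. For $q\ge2$, define
$$b_f(\nu)=\int\tilde f(s)\binom st\,d\nu\in\mathbb R^2,\qquad E_q(f)=\sup_{\nu\in\mathcal M_q}\|b_f(\nu)\|_2<\infty.$$
The choice of $\mu$ gives $b_f(\gamma)=0$. Thus $E_q(f)$ is the largest bias compatible with Gaussian moments of degree less than $2q$.

**Theorem 4.2** (Certifiable RAIC). *Let Assumptions 2.1 and 4.1 hold with $\alpha>1$.*

*(i) The certifiable value of $M_f(A)$ is $E_q(f)$. For each fixed $\mu_1>0$, the uniform RAIC (1) is easy if $\mu_2>E_q(f)$ and hard if $\mu_2<E_q(f)$.*

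*(ii) The property $\mathrm{Err}_f(A)\le\delta$ is easy if $\delta>2E_q(f)$ and hard if $\delta<E_q(f)$.*

By (ii), analyzing IHT through a condition other than the RAIC can improve the certified error by at most a factor of two.

### 4.3 The Cost of Discontinuity

Let $E_q^\perp(f)=\sup_{\nu\in\mathcal M_q}|\int\tilde f(s)t\,d\nu|$. This is the part of the bias orthogonal to the signal, and $E_q^\perp(f)\le E_q(f)$.

**Theorem 4.3** (Asymptotics of the certifiable error). *Under Assumption 4.1,*
$$\lim_{q\to\infty}\sqrt q\,E_q^\perp(f)=\frac1{2\mu}\sum_{\xi\in\mathcal D}|J_\xi|e^{-\xi^2/2},\tag{5}$$
$$\limsup_{q\to\infty}\sqrt q\,E_q(f)\le\frac1{2\mu}\sum_{\xi\in\mathcal D}\big(1+\sqrt{2\pi}\,|\xi|\big)|J_\xi|e^{-\xi^2/2}.\tag{6}$$
*Hence $E_q(f)=\Theta(q^{-1/2})$ if $f$ has a jump, and $E_q(f)=o(q^{-1/2})$ if $f$ is continuous. For the sign link, $E_q(\operatorname{sign})\sim\sqrt{\pi/(2q)}$.*

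*Remark 4.1 (Comparison to Abdalla et al. (2026)).* That work shows that jumps do not affect the uniform rate, up to log factors. They do affect the certifiable rate, whose leading order comes entirely from the jumps. ◊

*Remark 4.2 (Quantizers and modulo measurements).* For a nondecreasing step function, Gaussian integration by parts gives $\mu=(2\pi)^{-1/2}\sum_\xi J_\xi e^{-\xi^2/2}$. The limit (5) is then $\sqrt{\pi/2}$, whatever the number of levels.

For the modulo function $s-2\lambda\lfloor(s+\lambda)/(2\lambda)\rfloor$, the jumps are $-2\lambda$ at the odd multiples of $\lambda$. Integration by parts and Poisson summation give
$$\mu=1-\frac{2\lambda}{\sqrt{2\pi}}\sum_{\xi\in\mathcal D}e^{-\xi^2/2}=2\sum_{j\ge1}(-1)^{j+1}e^{-\pi^2j^2/(2\lambda^2)}.$$
The limit (5) is $\sqrt{\pi/2}\,(1-\mu)/\mu$. Note that $\mu<1$, whereas Theorem 4.5 in the April version of Abdalla et al. (2026) takes $\mu=1$. ◊

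## 5 Earlier Work on Certification

**Linear measurements.** Wang et al. (2016) and Ding et al. (2021) give evidence that $m\approx k^2$ is the threshold for efficient RIP certification. For $k\le\sqrt n$, this is the first step of the staircase in Theorem 4.1. Linear measurements have no further steps, since beyond this threshold the RIP is certifiable to any fixed accuracy. Guruswami et al. (2024) certify Euclidean sections, and Bakshi et al. (2024) certify anti-concentration. To our knowledge, certification of uniform recovery from nonlinear observations has not been studied, and the values in Theorems 4.1–4.3 are new.

**Moment tests.** Testing low moments and transferring the result through sandwiching polynomials is the method of testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023). For a single threshold function, the order $q^{-1/2}$ is familiar from Diakonikolas et al. (2010). The coefficients $c_j$ in Theorem 4.1 are those of the extremal polynomial of Fejér (1916).

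**Hidden structure.** Obstructing certification by a quiet planting follows Bandeira et al. (2020). Hiding a moment-matching law is due to Diakonikolas et al. (2017), and planar rotational symmetry is used for this purpose in Diakonikolas et al. (2020). Mao and Wein (2021) give a low-degree calculation for one hidden direction. Section 3 adapts these techniques to sparse planes, in a form where the two thresholds coincide.

**Scope.** Our exact lower bounds concern the certificates of Definition 2.1, and integer $\alpha$ is not covered. For unrestricted algorithms we prove only the conditional, qualitative statement below.

## 6 Other Kinds of Certificates

### 6.1 Arbitrary Polynomial-Time Algorithms

Algorithms here may use real arithmetic and sample Gaussians. We assume the hardness of detecting a sparse noisy parity. The best known running times for this problem are $n^{\Theta(r)}$; see Valiant (2015).

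**Assumption 6.1.** For each $C$ and all sufficiently large constants $r$, no algorithm running in time $n^C$ distinguishes the following two cases with error tending to zero:

- independent uniform samples $\sigma\in\{\pm1\}^n$;
- independent samples with density $1+\frac12\prod_{j\in S}\sigma_j$, for an unknown set $S$ of size $r$.

**Theorem 6.1.** *Let Assumptions 4.1 and 6.1 hold, with $f$ not linear. Let $k,m\to\infty$ and $m\le n^{O(1)}$. No polynomial-time algorithm outputs a number that is at least $M_f(A)$ for every $A$ and tends to zero in probability for Gaussian $A$.*

*Proof.* Put $F(s)=s\tilde f(s)$, so that $\mathbb EF(g)=0$. If $F$ were a polynomial almost everywhere, then linear growth and oddness would make $\tilde f$ linear. Hence $\hat F_r=\mathbb E[F(g)h_r(g)]\ne0$ for infinitely many $r$, where $h_r$ are the orthonormal Hermite polynomials. Given an algorithm, fix such an $r$ that is large enough for Assumption 6.1 to apply to the reduction below.

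As in Klivans and Kothari (2014), multiply the entries of $m$ samples by independent copies of $|g|$. Uniform samples give a Gaussian matrix. Parity samples give rows with density $1+\frac12\chi(a)$ relative to $N(0,I_n)$, where $\chi(a)=\prod_{j\in S}\operatorname{sign}(a_j)$.

Let $u=\mathbf 1_S/\sqrt r$, let $e$ be a coordinate vector outside $S$, and put $x_\rho=\rho u+\sqrt{1-\rho^2}\,e$. For Gaussian $a$, Mehler's formula gives
$$\Psi(\rho):=\mathbb E[F(a^Tx_\rho)\chi(a)]=\sum_j\hat F_j\,\mathbb E[h_j(a^Tu)\chi(a)]\,\rho^j.$$
Only the monomial $\prod_{j\in S}a_j$ of $h_r(a^Tu)$ correlates with $\chi$. The coefficient of $\rho^r$ is therefore $\hat F_r\sqrt{r!}\,(2/(\pi r))^{r/2}\ne0$. So $\Psi(\rho)\ne0$ for some $\rho\in(0,1)$ independent of $n$.

In the parity case, $m^{-1}\sum_iF(a_i^Tx_\rho)\to\Psi(\rho)/2$ in probability. Since $x_\rho$ is $(r+1)$-sparse, $M_f(A)>|\Psi(\rho)|/4$ with probability tending to one. Comparing the output with $|\Psi(\rho)|/4$ distinguishes the two cases, a contradiction. □

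### 6.2 Certificates That Use the Observations

The difficulty lies in certifying all signals in advance. Once $y$ is known, a polynomially decaying error bound can be verified.

**Theorem 6.2.** *A polynomial-time procedure maps $(A,y)$ to an estimate $\hat x$ and a number $\hat\delta$ with the following properties. For every $A$ and every $x\in\Sigma_k^{n,*}$ with $y=\operatorname{sign}(Ax)$, we have $\|\hat x-x\|_2\le\hat\delta$. For Gaussian $A$, with probability at least $1-2e^{-k\log(en/k)}$, simultaneously for all such $x$,*
$$\hat\delta\le C\big(k^3\log(en/k)/m\big)^{1/4}.$$

*Proof.* Let $\hat x$ maximize $y^TAu$ over $\Sigma_k^{n,*}$, which is done by hard thresholding. Put $K=B_2^n\cap\sqrt kB_1^n$ and $K_y=\{u\in K:y_ia_i^Tu\ge0\ \forall i\}$. Using $2n+1$ convex programs, compute (from above, to any inverse polynomial accuracy)
$$\beta=\max_{u\in K_y}\max\big\{\|u-(u^T\hat x)\hat x\|_\infty,\ -u^T\hat x\big\},\qquad\hat\delta=4\sqrt k\,\beta.$$

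*Validity.* Let $c=x^T\hat x$. Since $x\in K_y$ and $x-c\hat x$ is $2k$-sparse, $1-c^2\le2k\beta^2$ and $c\ge-\beta$. If $c\ge0$, then $\|x-\hat x\|_2^2\le2(1-c^2)\le4k\beta^2$. If $c<0$, then $1\le3k\beta^2$, so $\hat\delta\ge2$.

*Size.* By Lemma 2.1 of Plan and Vershynin (2014), with the stated probability,
$$\sup_{u\in2K}\Big|\sqrt{\tfrac\pi2}\,\tfrac1m\|Au\|_1-\|u\|_2\Big|\le\zeta:=C'\sqrt{k\log(en/k)/m}.$$
We now argue as in Foucart (2017). For $u\in K_y$ we have $\|A(u+x)\|_1=\|Au\|_1+\|Ax\|_1$, so $\|u+x\|_2\ge\|u\|_2+1-3\zeta$. Expanding the squares gives $\big\|u-\|u\|_2x\big\|_2^2\le12\zeta$.

Likewise, $\|A(x+\hat x)\|_1\ge y^TA(x+\hat x)\ge2\|Ax\|_1$ gives $\|x-\hat x\|_2^2\le12\zeta$. Every $u\in K_y$ thus lies within $2\sqrt{12\zeta}$ of the ray through $\hat x$, and so $\beta\le2\sqrt{12\zeta}$. □

## References

P. Abdalla, R. Balan, and J. Chen. Robust uniform recovery of structured signals from nonlinear observations. arXiv:2604.20075, 2026. Numbering refers to the April version.

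A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. *FOCS*, 2024.

A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inf. Theory*, 2021.

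L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.*, 1916.

S. Foucart. Flavors of compressive sensing. In *Approximation Theory XV*, 2017.

G. Freud. *Orthogonal Polynomials*. Pergamon, 1971.

M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from nonlinear observations. *Found. Comput. Math.*, 2023.

A. Gollakota, A. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.

V. Guruswami, J.-T. Hsieh, and P. Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. *FOCS*, 2024.

L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.

A. Klivans and P. K. Kothari. Embedding hard learning problems into Gaussian space. *RANDOM*, 2014.

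P. K. Kothari, S. Vempala, A. S. Wein, and J. Xu. Is planted coloring easier than planted clique? *COLT*, 2023.

L. Mackey, M. Jordan, R. Chen, B. Farrell, and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.

C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.

Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.

R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. *NeurIPS*, 2016.

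## A Proof of Theorem 3.1 (Low moments are certifiable)

The case $q=1$ is trivial. Let $\mathrm{He}_j=\sqrt{j!}\,h_j$. Every monomial of degree $j$ in $(s,t)$ is a fixed linear combination of $j$th powers of unit linear forms. Even powers are in turn combinations of even Hermite polynomials. It therefore suffices to certify, for a small $\eta'=\eta'(\eta,q)$,
$$\Big|\frac1m\sum_i\mathrm{He}_j(a_i^Tw)\Big|\le\eta',\qquad w\in\Sigma_{4k}^{n,*},\quad j=2,4,\dots,2q-2.\tag{7}$$

Let $H_j(a)=\mathbb E_{g'\sim N(0,I_n)}(a+\mathrm ig')^{\otimes j}$ be the Hermite tensor. Its entries are centered products of univariate Hermite polynomials, of total degree $j$. For unit $w$ and any tensor $Z$,
$$\langle H_j(a),w^{\otimes j}\rangle=\mathrm{He}_j(a^Tw),\qquad\mathbb E\langle H_j(a),Z\rangle^2\le j!\,\|Z\|_F^2.\tag{8}$$
With $T_j=m^{-1}\sum_iH_j(a_i)$, the left side of (7) is $|\langle T_j,w^{\otimes j}\rangle|$. Fix an integer $r>q/\varepsilon$. Constants below may depend on $q$, $r$ and $\eta'$.

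**Case $N=k^2$.** Since $\|w\|_1\le\sqrt{4k}$, we have $|\langle T_j,w^{\otimes j}\rangle|\le(4k)^{j/2}\max_I|T_{j,I}|$. Thus
$$p=\sum_j\sum_{I\in[n]^j}\big((4k)^{j/2}T_{j,I}/\eta'\big)^{4r}$$
is at least $1$ whenever (7) fails. Each $T_{j,I}$ has $L^{8r}$ norm at most $Cm^{-1/2}$, and (2) gives $k^{j/2}m^{-1/2}\le n^{-\varepsilon/2}$. Hence $\|p\|_{L^2}\le Cn^{2q-2r\varepsilon}\to0$.

**Case $N=n$.** View $H_j(a)$ and $T_j$ as symmetric $d\times d$ matrices, where $d=n^{j/2}$. Then $|\langle T_j,w^{\otimes j}\rangle|\le\|T_j\|_{\rm op}$, so
$$p=\sum_j\operatorname{tr}\big[(T_j/\eta')^{4r}\big]$$
is at least $1$ whenever (7) fails.

For independent copies $Y_i$ of a centered symmetric matrix $Y$, the matrix Rosenthal inequality (Mackey et al., 2014, Section 7) states that
$$\mathbb E\operatorname{tr}\Big[\Big(\sum_{i\le m}Y_i\Big)^{8r}\Big]\le C_r\Big(\operatorname{tr}\big[(m\mathbb EY^2)^{4r}\big]+m\,\mathbb E\operatorname{tr}[Y^{8r}]\Big).$$
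Take $Y=H_j(a)$. Applying (8) to each coordinate of $Yv$, for unit $v$, gives $\|\mathbb EY^2\|_{\rm op}\le j!\,d$. Also $\mathbb E\operatorname{tr}[Y^{8r}]\le\mathbb E\|Y\|_F^{8r}\le Cd^{8r}$. By (2), $d/m\le n^{-\varepsilon}$, and so
$$\mathbb E\big(\operatorname{tr}[T_j^{4r}]\big)^2\le d\,\mathbb E\operatorname{tr}[T_j^{8r}]\le Cm^2n^{-4r\varepsilon}\le Cn^{2q-4r\varepsilon}\to0.$$

In both cases $p$ has constant degree and is computable in polynomial time. □

## B Proof of Theorem 3.2 (Matching laws can be hidden)

### B.1 The hidden plane

Put $\kappa=\lfloor k/2\rfloor$ and $B=\lfloor n/(2\kappa)\rfloor$, so that $\kappa\ge k/3$ and $\kappa B\ge n/4$. Draw $w\in\mathbb R^{\kappa B}$ by choosing one uniform position in each of $\kappa$ blocks of size $B$, and placing there $\pm\kappa^{-1/2}$ with a uniform sign. Let the columns of $U$ be copies of $w$ on two fixed disjoint sets of coordinates.

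For independent draws $U,U'$ we have $U^TU'=\rho I_2$. Here $\kappa\rho$ is a sum of $\kappa$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/B$. A nonzero term in the expansion of its $2r$th moment involves $l\le r$ distinct summands. Therefore
$$\mathbb E\rho^{2r}\le\kappa^{-2r}\sum_{l=1}^r\frac{(\kappa/B)^l\,l^{2r}}{l!}\le2r^{2r}\max\Big\{\frac1{\kappa^2},\frac1{\kappa B}\Big\}^r\le2\Big(\frac{9r^2}N\Big)^r.\tag{9}$$

### B.2 The low-degree likelihood ratio

Let $\mathbb P=\mathbb E_U\mathbb P_U$, let $L$ be its density relative to the Gaussian law, and put $D=n^{\varepsilon/(4q)}$. By moment matching, the Hermite decomposition of $\psi$ has the form $\psi=1+\sum_{j\ge2q}\psi_j$. Put $\beta_j=\|\psi_j\|_{L^2(\gamma)}^2$, with $\beta_0=1$ and $\beta_j=0$ for $0<j<2q$. Then $\bar\beta=\sum_{j\ge2q}\beta_j<\infty$.

Mehler's formula gives $\mathbb E[\psi_i(U^Ta)\psi_j(U'^Ta)]=\mathbf 1_{i=j}\beta_j\rho^j$. The projection of $L$ onto polynomials of degree at most $2D$ thus satisfies
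$$\|L^{\le2D}\|_{L^2}^2=\sum_{j_1+\dots+j_m\le2D}\beta_{j_1}\cdots\beta_{j_m}\,\mathbb E\rho^{j_1+\dots+j_m}.$$
Group the terms by the number $l$ of nonzero indices. Using $|\rho|\le1$ and (9), we obtain
$$\|L^{\le2D}\|_{L^2}^2\le1+\sum_{1\le l\le D/q}(m\bar\beta)^l\,\mathbb E\rho^{2ql}\le1+2\sum_{l\ge1}\big(m\bar\beta\,(9D^2/N)^q\big)^l.$$
By (2), the ratio of this geometric series is $O(n^{-\varepsilon/2})$. For large $n$, every polynomial $p$ of degree at most $2D$ therefore satisfies
$$|\mathbb E_{\mathbb P}\,p|\le2(\mathbb Ep^2)^{1/2}.\tag{10}$$

### B.3 Conclusion

Suppose $p$ is a certificate of degree $D$. By (10), $\mathbb E_{\mathbb P}\,p\to0$. Applying (10) to $p^2$ and using Gaussian hypercontractivity gives $\mathbb E_{\mathbb P}\,p^2\le2\cdot3^D\,\mathbb Ep^2$.

Now $p\ge1$ outside an event of $\mathbb P$-probability at most $e^{-cm}$, and $D=o(m)$. By Cauchy–Schwarz,
$$\mathbb E_{\mathbb P}\,p\ge1-e^{-cm}-\big(2\cdot3^De^{-cm}\,\mathbb Ep^2\big)^{1/2}\to1,$$
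a contradiction. □

## C Proof of Theorem 4.2 (Certifiable RAIC)

We first pass from approximately matching empirical laws to laws in $\mathcal M_q$.

**Lemma C.1.** *Let $q\ge2$ and $\tau>0$. There is $\eta>0$ such that every finitely supported $\eta$-matching law $\nu$ admits $\nu'\in\mathcal M_q$ with $\|b_f(\nu)-b_f(\nu')\|_2\le\tau$.*

*Proof.* We modify $\nu$ in three stages.

1. Move each atom with $s\in\mathcal D$ slightly toward the side from which $f$ is continuous.
2. Symmetrize under $(s,t)\mapsto(-s,-t)$. This preserves the even moments. It also preserves $b_f$, because $f$ is odd off $\mathcal D$.
3. Convolve with the uniform law on a small centered disc.

The result $\nu_1$ has bounded density relative to $\gamma$, and its odd moments vanish. If the perturbations are small enough, $\nu_1$ is $2\eta$-matching and $\|b_f(\nu_1)-b_f(\nu)\|_2\le\tau/2$.

The monomials of degree less than $2q$ are linearly independent in $L^1(\gamma)$. So the map sending a bounded function $h$ to the corresponding moments of $h\gamma$ is onto, and it has a bounded right inverse. For $\theta\in(0,1)$, we can thus choose $h$ with $\|h\|_\infty\le C_q\eta/\theta$ such that $h\gamma$ and $\frac{1-\theta}\theta(\gamma-\nu_1)$ have the same moments of degree less than $2q$. If $C_q\eta\le\theta$, then
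$$\nu'=(1-\theta)\nu_1+\theta(1+h)\gamma\in\mathcal M_q.$$
The second moments of $\nu_1$ and $(1+h)\gamma$ are bounded, so $\|b_f(\nu')-b_f(\nu_1)\|_2\le C_f\theta$. Choose $\theta$ small, and then $\eta$. □

For $z\in\Sigma_k^n$, restricting to the union of the two supports gives $\|P_{\Sigma_k^n}(w)-z\|_2\le2\|w-z\|_{(2k)}$. Hence IHT satisfies
$$\|x_{\ell+1}-z\|_2\le2\,\mathrm{Rip}(A)\|x_\ell-z\|_2+2\big\|\tfrac1mA^T(Az-y/\mu)\big\|_{(2k)}.\tag{11}$$

### C.1 Upper bounds

Fix $\tau>0$, and assume $\mathrm{Mom}(\eta)$ with $\eta$ small enough for Lemma C.1. Then $\mathrm{Rip}(A)\le\eta$.

For $x\in\Sigma_k^{n,*}$ and $v\in\Sigma_{2k}^{n,*}$, write $v=e_1x+e_2x^\perp$. Here $e=(e_1,e_2)$ is a unit vector, and $x,x^\perp$ are orthonormal with joint support of size at most $4k$. If $\nu$ is the empirical law of $(a_i^Tx,a_i^Tx^\perp)$, then Lemma C.1 gives
$$\frac1m\sum_i\tilde f(a_i^Tx)\,a_i^Tv=e^Tb_f(\nu)\le E_q(f)+\tau.$$
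Thus $M_f(A)\le E_q(f)+\tau$. By (11) with $z=x$, we also have $\mathrm{Err}_f(A)\le2(E_q(f)+\tau)/(1-2\eta)$. Since $\tau$ and $\eta$ can be arbitrarily small, Theorem 3.1 gives all the easiness claims.

### C.2 Lower bounds

Given $0\le\delta<E_q(f)$, choose $\nu\in\mathcal M_q$ such that $b=b_f(\nu)$ has $\|b\|_2>\delta$. Let $x$ be the first column of $U$, and put $z=x-Ub\in\Sigma_k^n$.

Under $\mathbb P_U$, the rows are isotropic because $q\ge2$, and sub-Gaussian because $\psi$ is bounded. Moreover,
$$\mathbb E\big[a\,(a^Tz-f(a^Tx)/\mu)\big]=z-x+Ub=0.$$
Apply Bernstein's inequality on $1/4$-nets of the sparse unit spheres. These nets have total size $e^{O(k\log n)}$, which is $e^{o(m)}$ by (2). For each fixed $\eta\in(0,1/2)$ there is then $c>0$ such that, with probability at least $1-e^{-cm}$,
$$\mathrm{Rip}(A)\le\eta,\qquad\big\|\tfrac1mA^T(Az-f(Ax)/\mu)\big\|_{(2k)}\le\eta.$$

On this event, testing $m^{-1}A^T\tilde f(Ax)$ against $Ub/\|b\|_2$ gives $M_f(A)\ge(1-\eta)\|b\|_2-\eta$. By (11), $\limsup_\ell\|x_\ell-z\|_2\le2\eta/(1-2\eta)$, so $\mathrm{Err}_f(A)\ge\|b\|_2-2\eta/(1-2\eta)$. Both bounds exceed $\delta$ for small $\eta$, and Theorem 3.2 gives all the hardness claims. □

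## D Proof of Theorem 4.3 (Asymptotics of the certifiable error)

Put $K_r(\xi,\xi')=\sum_{j<r}h_j(\xi)h_j(\xi')$ and $K_r(\xi)=K_r(\xi,\xi)$. We use three classical facts (Freud, 1971, Chapters I–II).

- **(F1) Markov–Stieltjes polynomials.** For each $\xi$ and $r\ge1$, there are polynomials $P_-\le\mathbf 1_{(\xi,\infty)}\le P_+$ of degree at most $2r-2$ with $\mathbb E(P_+-P_-)(g)=1/K_r(\xi)$.
- **(F2) One-sided approximation.** There are polynomials $Q(t)\ge|t|$ with $\mathbb EQ(g)$ arbitrarily close to $\mathbb E|g|=\sqrt{2/\pi}$.
- **(F3) Gauss quadrature.** Suppose a linear functional is positive on squares of nonzero polynomials of degree at most $q$. Then, in degrees less than $2q$, it is integration against a finitely supported positive measure.

The following estimates are also standard. We include a short proof.

**Lemma D.1.** *For fixed $\xi\ne\xi'$, as $r\to\infty$,*
$$\sqrt r/K_r(\xi)\to\sqrt{\pi/2}\,e^{-\xi^2/2},\qquad K_r(\xi,\xi')=O(1).$$
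*Moreover, $\sqrt r/K_r(\xi)\le C_l(1+\xi^2)^{-l}$ for all $\xi$ and all integers $r>l\ge0$.*

*Proof.* Let $\omega_j=h_j^2+h_{j-1}^2$. The identity $h_j'=\sqrt j\,h_{j-1}$ and the three-term recurrence give $\omega_j'=2\xi h_{j-1}^2$. So $G_r=K_r+K_{r+1}=1+\sum_{j=1}^r\omega_j$ satisfies $G_r'=2\xi K_r$. Since $G_{r-1}\le2K_r\le G_r$, integration and induction give
$$G_{r-l}(0)\sum_{i=0}^l\frac{(\xi^2/2)^i}{i!}\le G_r(\xi)\le G_r(0)e^{\xi^2/2},\qquad l\le r.$$
From $h_{2j}(0)^2=4^{-j}\binom{2j}j\sim(\pi j)^{-1/2}$ we get $G_r(0)\sim2\sqrt{2r/\pi}$. Both claims about $K_r(\xi)$ follow.

Similarly, $\omega_r(\xi)\le\omega_r(0)e^{\xi^2}=O(r^{-1/2})$. The Christoffel–Darboux formula now gives $|K_r(\xi,\xi')|\le\sqrt{r\,\omega_r(\xi)\omega_r(\xi')}/|\xi-\xi'|=O(1)$. □

### D.1 Upper bounds

For $\nu\in\mathcal M_q$ and $i\in\{0,1\}$, put
$$\Lambda_i(\xi)=\int\mathbf 1(s>\xi)\,t^i\,d(\nu-\gamma).$$
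By (F1), $|\Lambda_0(\xi)|\le1/K_q(\xi)$.

Fix $Q$ from (F2), of degree $2l$, and apply (F1) with $r=q-l$. The function $\mathbf 1(s>\xi)\,t$ differs from $\frac12(P_++P_-)(s)\,t$ by at most $\frac12(P_+-P_-)(s)Q(t)$. Both polynomials have degree less than $2q$, and the first has Gaussian mean zero. Hence
$$|\Lambda_1(\xi)|\le\frac{\mathbb EQ(g)}{2K_{q-l}(\xi)}.$$

The coordinates of $b_f(\nu)$ are $\int F_i(s)t^i\,d(\nu-\gamma)$, where $F_0(s)=s\tilde f(s)$ and $F_1=\tilde f$. For large $q$, subtracting a fixed polynomial $\Pi$ from $F_i$ does not change this integral. Writing $F_i-\Pi$ as the integral of its Stieltjes measure and using Fubini's theorem, we get
$$\Big|\int F_i(s)t^i\,d(\nu-\gamma)\Big|\le\sum_{\xi\in\mathcal D}|\Lambda_i(\xi)|\frac{|\xi|^{1-i}|J_\xi|}\mu+\int|\Lambda_i(\xi)|\,|F_i'(\xi)-\Pi'(\xi)|\,d\xi,$$
where $F_i'$ is the almost-everywhere derivative, which grows at most linearly.

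Insert the bounds on $\Lambda_i$, which do not depend on $\nu$, multiply by $\sqrt q$, and let $q\to\infty$. Lemma D.1 permits dominated convergence in both the sum and the integral. The limit of the integral is a constant times $\int|F_i'-\Pi'|e^{-\xi^2/2}d\xi$. This can be made arbitrarily small, because polynomials are dense in the Gaussian $L^1$ space.

Finally, let $\mathbb EQ(g)\to\sqrt{2/\pi}$. The resulting bounds for $i=0$ and $i=1$ are, respectively,
$$\frac{\sqrt{\pi/2}}\mu\sum_\xi|\xi J_\xi|e^{-\xi^2/2}\qquad\text{and}\qquad\frac1{2\mu}\sum_\xi|J_\xi|e^{-\xi^2/2}.$$
This proves (6) and the upper bound in (5).

### D.2 Lower bound

We place as much mass on the jumps as the moments allow. Fix a finite set $\mathcal D'\subset\mathcal D$ and $\theta\in(0,1)$. Put $w_\xi=(1-\theta)/K_{q+1}(\xi)$ for $\xi\in\mathcal D'$.

By Lemma D.1, the Gram matrix $\big(\sqrt{w_\xi w_{\xi'}}K_{q+1}(\xi,\xi')\big)_{\xi,\xi'\in\mathcal D'}$ tends to $(1-\theta)I$. For large $q$ its norm is less than one. This means that
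$$\sum_{\xi\in\mathcal D'}w_\xi P(\xi)^2<\mathbb EP(g)^2$$
for every nonzero $P$ of degree at most $q$.

Apply (F3) to the functional $P\mapsto\mathbb EP(g)-\sum w_\xi P(\xi)$. We obtain a finitely supported positive measure $\sigma_0$ such that $\sigma=\sigma_0+\sum w_\xi\delta_\xi$ has Gaussian moments in degrees less than $2q$. By the method of moments, $\int|t|\,d\sigma\to\sqrt{2/\pi}$ as $q\to\infty$.

Under $\sigma\otimes\sigma$, the integral of $\tilde f(s)t$ is zero. In each component $w_\xi\delta_\xi\otimes\sigma$, move the atom $(\xi,t)$ to $(\xi-\tau\operatorname{sign}(J_\xi t),\,t)$. As $\tau\downarrow0$ with $q$ fixed, the moments of degree less than $2q$ tend to those of $\gamma$. Since $\tilde f$ jumps by $-J_\xi/\mu$ at $\xi$, the integral of $\tilde f(s)t$ tends to
$$\sum_{\xi\in\mathcal D'}w_\xi\frac{|J_\xi|}{2\mu}\int|t|\,d\sigma.$$
By Lemma C.1, this number is at most $E_q^\perp(f)$. Lemma D.1 then gives
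$$\liminf_{q\to\infty}\sqrt q\,E_q^\perp(f)\ge\frac{1-\theta}{2\mu}\sum_{\xi\in\mathcal D'}|J_\xi|e^{-\xi^2/2}.$$
Letting $\theta\downarrow0$ and $\mathcal D'\uparrow\mathcal D$ completes the proof. □
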